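# Tuning In Late to Linear Time-Invariant Tree Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant (LTI) tree codes provide anytime reliability to a receiver that has listened since the first transmission. We ask what fraction of the history a receiver must have heard if it is switched on later. We consider codes with $k$ message bits and $n$ code bits per time step, over a memoryless binary-input symmetric channel with finite output alphabet and capacity $C$, where $R=k/n<C<1$. Decoding complexity is unrestricted. For almost every code in the standard random LTI ensemble, the critical fraction is $R/C$. For the best LTI codes there is a sharp threshold. If $k<(n-1)C$, every positive fraction suffices for a suitable code. If $k\ge(n-1)C$, no LTI code works with a fraction below $R$. Periodically time-varying codes have no such threshold. In this sense, time invariance costs a late receiver exactly one channel use per time step.

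## I. Introduction

A controller that observes its plant through a noisy link cannot wait for the end of a long block. It needs an estimate of each measurement at once, and the errors in these estimates must die out faster than the plant amplifies them. Sahai and Mitter [1] formalized this requirement as *anytime reliability*: the error probability must fall exponentially with the decoding delay, at all times. The codes that meet it are relatives of Schulman's tree codes [2], for which explicit asymptotically good constructions have recently been announced [3], [4].

Sukhavasi and Hassibi [5] showed that a randomly drawn linear time-invariant (LTI) code is anytime reliable with high probability. Khina, Halbawi and Hassibi [6] showed that such a code can also be decoded sequentially. Both works rely on the fact that, once the past is known, the decoding problem is the same at every time instant.

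The past need not be known, however. A controller may be rebooted, or a standby unit may take over. The new receiver then faces code bits that depend on a long sequence of messages that it never heard.

The closest work on this issue is that of Cohen, Schulman and Srivastava [7]. They consider tree codes that can be decoded from a cold start, under worst-case errors and at many length scales, and prove that constant distance forces the rate to vanish. Their receiver is given no time to warm up. This leaves open how long the warm-up must be at a fixed rate, and whether time invariance makes it longer.

In this work we address both questions, for noisy binary-input symmetric channels with finite output alphabet and without regard to decoding complexity. A receiver that missed $s$ steps of a typical random LTI code must wait about $sR/(C-R)$ further steps. If $k<(n-1)C$, we construct, for every $\epsilon>0$, an LTI code with waiting time $\epsilon s$. If $k\ge(n-1)C$, no LTI code guarantees a waiting time of $\tau s$ with $\tau<R/(1-R)$.

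The threshold has a simple cause. The missed messages must eventually affect the code bits, and in an LTI code they do so in long runs of at least one unpredictable bit per step. Unless the receiver has waited for all these runs to end, it must be able to spare one channel use per step.

## II. Problem Setup and Motivation

The messages $b_1,b_2,\ldots$ are independent and uniform over $\mathbb F_2^k$, and $b_t=0$ for $t\le0$. A causal code maps $b_1,\ldots,b_t$ to $c_t\in\mathbb F_2^n$. It is an $(n,k)$ LTI code if
$$c_t=\sum_{i\ge0}G_i\,b_{t-i},\qquad G_i\in\mathbb F_2^{n\times k}.$$
We call the $G_i$ *taps*, and the $n$ coordinates of the code *streams*.

The code bits pass through a memoryless channel with finite output alphabet and $w(z|0)=w(-z|1)$. The $n$ outputs at time $t$ form $z_t$. Throughout, the rate $R=k/n$ and the capacity $C$ satisfy
$$0<R<C<1.$$
Logarithms are binary, $h$ is the binary entropy function, and $x_U$ is the restriction of a sequence $x$ to an interval $U$ of time steps. The receiver knows the code and the time.

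**Definition 1.** Let $P_e(s,u,d)$ be the least error probability in estimating $b_u$ from $z_{(s,u+d]}$. For $0<\alpha\le1$, a code is *$\alpha$-joinable* if there are a constant $A$ and an exponent $\beta>0$ such that
$$P_e(s,u,d)\le A\,2^{-\beta d}\qquad\text{for all }u\ge1,\ d\ge0,\ 0\le s\le(1-\alpha)u.\tag{1}$$
We write $\alpha^*(n,k)$ for the infimum of those $\alpha$ for which an $\alpha$-joinable $(n,k)$ LTI code exists.

The case $\alpha=1$ is ordinary anytime reliability. For $\alpha<1$, a receiver that misses the first $s$ steps becomes anytime reliable after a wait of $\alpha s/(1-\alpha)$ steps, and remains so.

## III. Preliminaries

### A. Bounds on the Error Probability

Recall Gallager's function
$$E_0(\rho)=-\log\sum_z\Big(\tfrac12w(z|0)^{\frac1{1+\rho}}+\tfrac12w(z|1)^{\frac1{1+\rho}}\Big)^{1+\rho},$$
which satisfies $E_0(\rho)/\rho\to C$ as $\rho\to0$.

**Lemma 1** (after [8, Sec. 5.6]). *Let $\mathcal X$ be a random multiset of words in $\mathbb F_2^N$, independent of the channel, in which each word has expected multiplicity at most $2^{K-N}$. If the zero word is sent, then for $0<\rho\le1$ the probability that some member of $\mathcal X$ is at least as likely as the zero word is at most $2^{\rho K-NE_0(\rho)}$.*

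*Proof.* Bound the indicator of the event by $\big(\sum_{x\in\mathcal X}(w(z|x)/w(z|0))^{1/(1+\rho)}\big)^\rho$. Average over $\mathcal X$ by Jensen's inequality, and then over $z$ using channel symmetry. ∎

For a linear code the lemma applies to any transmitted word, with $\mathcal X$ consisting of codeword differences.

Since $C<1$, some output $z^*$ has $w_*:=\min_x w(z^*|x)>0$.

**Lemma 2.** *Withholding $N$ specified channel outputs multiplies the least error probability by at most $w_*^{-N}$. If the code is linear, and a message sequence $e$ with $e_u\ne0$ has a codeword of weight $N$ on $(s,u+d]$, then $P_e(s,u,d)\ge w_*^N/2$.*

*Proof.* Substitute $z^*$ for the withheld outputs. The channel does this by itself with probability at least $w_*^N$, whatever was sent. For the second claim, withhold the support of the codeword, so that $b$ and $b+e$ become indistinguishable. ∎

Finally, apply Fano's inequality to (1) and sum over the delays. For every $\alpha$-joinable code this gives a constant $F$ such that
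$$H(b_{(u,t]}\mid z_{(s,t]})\le F\qquad\text{whenever } s\le(1-\alpha)u,\ t>u.\tag{2}$$

### B. A Linear Wait Cannot Be Avoided

The next result explains why Definition 1 measures the wait as a fraction. Its proof adapts the multiscale entropy argument of [7].

**Theorem 1.** *For every $\beta>0$ there is $\alpha>0$ such that no causal code, linear or not, is $\alpha$-joinable with exponent $\beta$.*

*Proof.* Fix integers $q$ and $P$ with $\beta q>2n\log(1/w_*)$ and $Pk>2(q+1)(n+k)$. Put $\alpha=\frac12(q+1)^{-P}$ and suppose that (1) holds. For large $\ell_0$ let $T=(q+1)^P\ell_0$. Divide $(T,2T]$ recursively into $q+1$ equal parts, for $P$ levels.

Consider an interval $U$ that gets divided, with first part $U'=(v,v+\ell]$. Since $\alpha u\le\ell_0\le\ell$ for $u\le2T$, a receiver with $s=v-\ell$ recovers each message of $U'$ by the end of $U$ with error probability at most $A2^{-\beta q\ell}$. Withholding the outputs on $(v-\ell,v+\ell]$ multiplies this by at most $w_*^{-2n\ell}$, and the product tends to zero. Hence $H(b_{U'}|c_{U\setminus U'})\le k\ell/2$ for large $\ell_0$.

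It follows that $H(b_U,c_U)$ is at least $k\ell/2$ below the sum of the corresponding entropies of the parts of $U$. Summing over all levels gives
$$H(b_{(T,2T]},c_{(T,2T]})\le(n+k)T-\frac{PkT}{2(q+1)}<0,$$
a contradiction. ∎

## IV. The Random LTI Ensemble

In the ensemble of [5], [6], $G_0$ is a fixed matrix of full rank, and the entries of the other taps are independent and uniform. If a message sequence $e$ has its first nonzero entry at time $v$, then its code bits after time $v$ are independent and uniform, because each $c_t$ contains the fresh term $G_{t-v}e_v$.

**Theorem 2.** *Almost every code in this ensemble is $\alpha$-joinable for all $\alpha>R/C$ and for no $\alpha<R/C$.*

*Proof.* Joinability is monotone in $\alpha$, so it suffices to treat one $\alpha$ at a time.

Let $\alpha>R/C$, and choose $\rho$ with $2\beta:=n(\alpha E_0(\rho)-\rho R)>0$. For a given code, let $\pi(L,l)$ be the probability that some message sequence on $[1,L]$ with a wrong first entry is at least as likely as the true one, judged on the last $l$ steps. By Lemma 1 with $K=kL+n$, we have $\mathbb E\pi(L,l)\le2^{n-2\beta L}$ for $\alpha L\le l\le L$. The sum of $2^{\beta L}\pi(L,l)$ over these pairs therefore has finite mean. Almost surely, then, $\pi(L,l)\le A2^{-\beta L}$ for some $A$ and all such pairs.

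Decode $b_{[1,t]}$ from $z_{(s,t]}$ by maximum likelihood, where $t=u+d$. By time invariance, a first error at time $v\le u$ has probability at most $\pi(L,l)$, with $L=t-v+1$ and $l=\min(L,t-s)\ge\alpha L$. Summing over $L>d$ gives (1).

Now let $\alpha<R/C$ and choose $\epsilon>0$ with $(\alpha+\epsilon)C<R$. For large $u$, put $s=\lfloor(1-\alpha)u\rfloor$, $t=u+\lfloor\epsilon u\rfloor$ and
$$D_u=nC(t-s)-I(b_{[1,u]};z_{(s,t]}\mid b_{(u,t]}).$$
Then $D_u\ge I(b_{(u,t]};z_{(s,t]})\ge0$. By (2), an $\alpha$-joinable code has $D_u\ge k\lfloor\epsilon u\rfloor-F$.

Let $p$ be the output law for independent uniform inputs. By symmetry,
$$D_u=\mathbb E_z\log\Big(2^{-ku}\sum_e\frac{w(z|c(e))}{p(z)}\Big),$$
where $z$ is the output on $(s,t]$ for the zero codeword, and $e$ ranges over the sequences supported on $[1,u]$. Define $\imath_v=\log\big(w(z_{(s,v]}|0)/p(z_{(s,v]})\big)$, with $\imath_v=0$ for $v\le s$.

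At most $2^{k(u-v+1)}$ sequences $e$ start at time $v$. For each of them, the ensemble mean of the ratio is at most $2^{n+\imath_{v-1}}$. Jensen's inequality gives
$$\mathbb ED_u\le\mathbb E\log\Big(2^{\imath_t-ku}+\sum_{v=0}^{u-1}2^{n+\imath_v-kv}\Big).$$
Here $\mathbb E\imath_t\le ku$, and $\mathbb E\imath_v=nC(v-s)^+\le kv$ for $v\le u$. By Doob's inequality,
$$\mathbb ED_u\le n+\log(u+1)+\mathbb E\max_{v\le t}(\imath_v-\mathbb E\imath_v)=O(\sqrt u).$$
Fatou's lemma gives $\liminf D_u/u=0$ almost surely, so the code is not $\alpha$-joinable. ∎

## V. LTI Codes Without a Spare Channel Use

Let $\psi$ be the largest convex function on $[0,1]$ such that $I(X;Z)\ge\psi(H(X))$ for every binary channel input $X$ with output $Z$. It increases continuously and strictly from $0$ to $C$. For the erasure channel, $\psi(x)=Cx$.

**Theorem 3.** *If $k\ge(n-1)C$, every $\alpha$-joinable $(n,k)$ LTI code satisfies*
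$$\alpha\ge R\qquad\text{and}\qquad\alpha\ge\frac RC\big(1-\psi^{-1}(nC-k)\big).$$

In this range the random ensemble is thus optimal to within a factor $C$, and asymptotically optimal as the capacity of a BSC or an erasure channel decreases to $R$.

*Proof of the first bound.* Suppose that $\alpha<R$. Let $r(s,t)$ be the dimension of the space of segments $c_{(s,t]}$. Then
$$r(s,t)-r(s,t-1)=\dim\{c_t:\ c\text{ is a codeword with }c_{(s,t)}=0\}.$$
Call $t$ a *surprise for $s$* if this dimension exceeds $k$. A delayed codeword is again a codeword. Hence, for $t>s+x$,
$$t\text{ is a surprise for }s\ \Longrightarrow\ t+1,\ldots,t+x\text{ are surprises for }s+x.\tag{3}$$

*Step 1: long runs of surprises are impossible.* We find a constant $x$ such that no interval $U=(u,u+x]$ with $s\le(1-\alpha)u$ consists of surprises for $s$.

Suppose that $U$ is such an interval. Let $Y=(c_{(s,u]},z_{(s,u]})$, which is independent of $b_U$. Given $Y$, the segment $c_U$ is uniform on an affine space of dimension at least $(k+1)x$. Given $b_U$ as well, it is uniform on an affine space of dimension at least $x$, so $x$ of its bits are independent and uniform. With (2), this gives
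$$I(c_U;z_U|Y)=I(b_U;z_U|Y)+I(c_U;z_U|b_U,Y)\ge kx-F+Cx\ge nCx-F.$$

Split $U$ into its first $\ell$ steps $U'$ and the remainder $U''$. As the channel is memoryless, $I(c_U;z_U|Y)\le nCx-I(z_{U'};z_{U''}|Y)$. Therefore
$$F\ge I(z_{U'};z_{U''}|Y)\ge k\ell-H(b_{U'}|z_{U'},Y)-H(b_{U'}|z_{U''},Y).$$
The first conditional entropy is at most $F$, by (2). By Lemma 2, each message of $U'$ can be estimated from $(z_{U''},Y)$ with error probability at most $Aw_*^{-n\ell}2^{-\beta(x-\ell)}$. Fix $\ell>(2F+1)/k$, and then take $x$ so large that the second conditional entropy is at most $1$. This is a contradiction.

*Step 2: the surprises stop.* By (3) and Step 1, there is no surprise for $s$ from time $t_0=\lceil(s+x)/(1-\alpha)\rceil$ on. So $r(s,t)\le n(t_0-s)+k(t-t_0)$ for all $t\ge t_0$. The kernel $\mathcal K_t$ of the map $b_{[1,t]}\mapsto c_{(s,t]}$ then satisfies
$$\dim\mathcal K_t\ge kt_0-n(t_0-s)=\frac{n(R-\alpha)}{1-\alpha}\,s-O(1).$$

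*Step 3: an error floor results.* Choose $d_0$ with $A2^{-\beta d_0}<1/2$, and fix $s$ so large that $\dim\mathcal K_t>kd_0$ for all $t\ge t_0$. A member of $\mathcal K_t$ that vanishes on $[1,s]$ has the zero codeword on $[1,t]$. By Lemma 2, it is supported on the last $d_0$ steps.

Hence some member of $\mathcal K_t$ is nonzero at a time $u\le s$. Its codeword has weight at most $ns$ on $[1,t]$, so Lemma 2 and (1) give
$$w_*^{ns}/2\le P_e(0,u,t-u)\le A2^{-\beta(t-s)}.$$
This fails as $t\to\infty$. ∎

*Proof of the second bound.* We may assume that $\alpha<R/C$. Fix a large $u$ and let $s=\lfloor(1-\alpha)u\rfloor$. List the code bits sent after time $u$ in order. Call a bit *new* if it is not a linear function of its predecessors in the list and of $b_{(u,\infty)}$.

By Lemma 2, no nonzero message sequence has a codeword of finite weight. Hence there are exactly $ku$ new bits $X_i$, and together with $b_{(u,\infty)}$ they determine $b_{[1,u]}$. Let $Z_i$ be the output for $X_i$. Let $\mathcal F_i$ consist of $z_{(s,u]}$, $b_{(u,\infty)}$ and the predecessors of $X_i$. Then
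$$\sum_iH(X_i|\mathcal F_i)=H(b_{[1,u]}|z_{(s,u]})\ge ku-nC(u-s),$$
and convexity gives
$$\sum_iI(X_i;Z_i|\mathcal F_i)\ge ku\,\psi\big(1-\alpha C/R-o(1)\big).\tag{4}$$

Let $\mathcal T(u)$ be the set of times of the new bits. A time $t>u$ belongs to it exactly when some sequence supported on $[1,u]$ has a codeword that vanishes on $(u,t)$ but not at $t$. Delaying that sequence shows that
$$\mathcal T(u)+\{0,\ldots,x\}\subseteq\mathcal T(u+x)\cup(u,u+x].$$
With $x=\lfloor\sqrt u\rfloor$, the left side is a union of $o(u)$ disjoint intervals of total length at most $ku+o(u)$.

On each such interval $U=(v,v']$, (2) implies
$$I(c_U;z_U\mid b_U,z_{(s,v]})\le(nC-k)|U|+F.$$
Expand the left side bit by bit. Conditioning on further inputs can only decrease each term, so the term of $X_i$ is at least $I(X_i;Z_i|\mathcal F_i)$. The sum in (4) is therefore at most $(nC-k)ku+o(u)$. Letting $u\to\infty$ gives $\psi(1-\alpha C/R)\le nC-k$. ∎

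## VI. LTI Codes With a Spare Channel Use

**Theorem 4.** *If $k<(n-1)C$, then for every $\alpha\in(0,1]$ there is a systematic $\alpha$-joinable $(n,k)$ LTI code.*

The hypothesis implies $n\ge k+2$. Streams $3,\ldots,k+2$ will carry the message itself. Only streams 1 and 2 will have infinitely many nonzero taps, and they receive them in alternating, widely separated epochs. At any late time, one of the two then behaves like a code of comparatively short memory, and the receiver discards the other. This alternation follows Khintchine's construction of singular systems in Diophantine approximation [9].

By a *punctured code* we mean the code with stream 1 or stream 2 deleted.

### A. Distance Without a Known Past

A late receiver needs every wrong message to produce weight nearby, even if it is not the first wrong message. This is an active-distance property in the sense of [10]. We obtain it for time-invariant taps, using the fact that a linear recurrent sequence of order $r$ is determined by $2r$ terms [11].

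**Lemma 3.** *There is $\delta=\delta(k)>0$ with the following property. Let $N\ge1$ and $M=4kN$. Any rows $g_0,\ldots,g_{N-1}\in\mathbb F_2^{1\times k}$ can be extended by $g_N,\ldots,g_{M-1}$ so that, for every two-sided sequence $e$ in $\mathbb F_2^k$ and $y_t=\sum_{i<M}g_ie_{t-i}$,*
$$e_v\ne0\quad\Longrightarrow\quad \mathrm{wt}\big((e,y)_{(v-M,\,v+3M)}\big)\ge\delta M.$$

*Proof.* Put $x_a=(e_a,\ldots,e_{a+M-1})$. The bit $y_{a+M-1}$ is a linear form in $x_a$, and the new taps act on the first $M-N$ entries of $x_a$. Call $a$ *light* if
$$\sum_{i=0}^{l-1}\big(\mathrm{wt}(e_{a+i})+\mathrm{wt}(y_{a+i+M-1})\big)\le\delta l\qquad\text{for all }l\le2M.$$
If no $a\in(v-M,v]$ is light, cover these points from left to right by disjoint intervals that violate this inequality. Their total weight exceeds $\delta M$, as required. Each of these $a$ has $x_a\ne0$. By time invariance, it therefore suffices to choose the taps so that no $e$ with $x_0\ne0$ makes $0$ light.

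Given $e$ with $x_0\ne0$, let $r\in[1,M]$ be maximal such that $x_0,\ldots,x_{r-1}$ are linearly independent. If $r<M$, then $x_r$ lies in their span, so $e_{[0,M+r)}$ obeys a monic linear recurrence of order $r$. We need two facts.

First, $x_0,\ldots,x_{r-1}$ are determined by $r$ and $e_{[0,2r)}$. For $r=M$ this is immediate. For $r<M$, the difference of two sequences with recurrences of order $r$ obeys one of order $2r$, so it vanishes if its first $2r$ terms do. In either case $e_{[0,2r)}\ne0$, so lightness requires $r\ge1/(2\delta)$.

Second, after truncation to their first $M-N$ entries, these $r$ vectors have rank at least $r/2$. If $r\ge2kN$, this holds because only $kN$ binary coordinates are removed. Otherwise $r<M-N$. Every linear combination of the vectors then obeys the recurrence and is determined by its first $r$ entries, so no rank is lost.

Draw the new taps uniformly at random. For given $r$ and $e_{[0,2r)}$, the bits $y_{M-1},\ldots,y_{M+r-2}$ take any prescribed value with probability at most $2^{-r/2}$. If $0$ is light, these bits and $e_{[0,2r)}$ form a binary word of length $(2k+1)r$ and weight at most $2\delta r$. The choice thus fails with probability at most
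$$\sum_{r\ge1/(2\delta)}2^{(2k+1)h(\delta)r-r/2},$$
which is below $1$ for small $\delta$. ∎

### B. Approximate Decoding

That distance $\delta M$ is too small for a direct union bound near capacity. We combine it with a short list, in the spirit of [12], [13]. Fix an integer $J$ with $k<(1-1/J)(n-1)C$, and put
$$\gamma=\sum_z\sqrt{w(z|0)w(z|1)}\in(0,1),\qquad\xi=\frac1J\log\frac1\gamma.$$

**Lemma 4.** *For every $\epsilon>0$ there are taps $G_0,\ldots,G_{m-1}$, systematic in streams $3,\ldots,k+2$, and constants $A_1,\beta_1>0$ such that the following holds for any later taps, either puncturing, any transmitted messages and any $\Delta>0$.*

*Let $U$ be an interval of $L$ steps. Suppose that a fixed set of at most $2^S$ hypotheses for the contribution of the earlier messages to the punctured codeword on $U$ contains the true one. Then from $z_U$ one can select a hypothesis and messages on $U$ whose punctured codeword on $U$ is at distance less than $\Delta$ from the transmitted one, except with probability at most*
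$$A_1\big(2^{-\beta_1L}+2^{S+\epsilon L-\xi\Delta}\big).$$

*Proof.* Choose $\eta\in(0,1/4)$ with $h(2\eta)+2\eta k\le\epsilon$. Draw the nonsystematic rows of the first $m$ taps uniformly. Consider maximum-likelihood decoding of the first $m$ steps of a punctured code, omitting one residue class of times modulo $J$. It uses $N\ge(n-1)(m-\lceil m/J\rceil)$ outputs.

For $e_1\ne0$, the nonsystematic code bits of $e$ are uniform and the systematic ones equal $e$. So Lemma 1 applies with $K=km$. For large $m$ we can therefore fix taps such that, in all $2J$ cases, a sequence with a wrong first message is at least as likely as the true one with probability at most $\eta$.

For each class $j$, time invariance now gives a rule that predicts $b_v$ from the contribution of the earlier messages and the outputs on $[v,v+m)$ outside class $j$. Given the true past, it errs only on an event of probability at most $\eta$ that is determined by the channel noise on $[v,v+m)$.

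A *candidate* is a hypothesis together with messages on $U$. Let $\mathcal L_j$ consist of the candidates that disagree with this rule, applied to their own past, at no more than $2\eta L$ of the times $v$ with $[v,v+m)\subseteq U$. A member is specified by its hypothesis, its disagreements and its last $m$ messages. Hence
$$|\mathcal L_j|\le2^{S+km+\epsilon L}.$$
The error events at times congruent modulo $m$ are independent. By Hoeffding's inequality, the true candidate lies in every $\mathcal L_j$ except with probability exponentially small in $L$.

Call a candidate in $\bigcap_j\mathcal L_j$ a *winner* if, for every $j$, its likelihood on class $j$ is strictly larger than that of every member of $\mathcal L_j$ that differs from it in at least $\Delta/J$ code bits of that class. The decoder outputs any winner.

The list $\mathcal L_j$ does not depend on the outputs in class $j$. By the Bhattacharyya bound, the true candidate fails a comparison with probability at most $J2^{S+km+\epsilon L}\gamma^{\Delta/J}$. Finally, two winners are at distance less than $\Delta$. Otherwise they would differ in at least $\Delta/J$ bits of some class, and each would be more likely than the other on that class. ∎

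### C. Proof of Theorem 4

*The code.* Choose integers $K>\max\{8,80k/(\xi\delta)\}$ and $\lambda\ge2K/\alpha$, and set
$$\Lambda=4k\lambda,\qquad\delta'=\frac{\delta}{3\Lambda^2},\qquad\epsilon=\frac{\xi\delta'}4\le\frac{\xi\delta}{80}.$$
Take the first $m$ taps from Lemma 4. Put $N_1=m$, $M_j=4kN_j$ and $N_{j+1}=\lambda M_j$, so that $M_{j+1}=\Lambda M_j$. In epoch $j=1,2,\ldots$, use Lemma 3 to fill the positions $[N_j,M_j)$ of stream 1 if $j$ is odd, and of stream 2 if $j$ is even. All remaining entries are zero.

*Column distance.* Let $e$ have its first nonzero entry at time $v$, and let $L\ge3M_2$. For either puncturing, take the last epoch $j$ of the retained stream with $3M_j\le L$. Then $L<3\Lambda^2M_j$. The later epochs of that stream do not act on $e$ before time $v+3M_j$, and $e$ itself appears in the systematic streams. By Lemma 3,
$$\text{the punctured codeword of }e\text{ has weight at least }\delta'L\text{ on }[v,v+L).\tag{5}$$

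*Tracking.* Suppose that the contribution of the messages before time $v$ is known. Apply Lemma 4 on $[v,v+L)$ with $S=0$ and $\Delta=\delta'L$. By (5), this recovers $b_v$ with error probability at most
$$A_22^{-\beta_2L}\tag{6}$$
for some constants $A_2,\beta_2>0$.

*Acquisition.* Let $\alpha u\ge KM_1$, and put $d'=\min(d,u)$ and $t=u+d'$. Take the largest $j$ with $KM_j\le\alpha u$, and write $M=M_j$. Then
$$KM>\alpha u/\Lambda,\qquad t\le2u<2KM_{j+1}/\alpha\le N_{j+2}.$$
Delete the stream of epoch $j+1$. The remaining streams have no taps in $[M,N_{j+2})$. Up to time $t$, their code bits therefore depend only on the latest $M$ messages.

The receiver has heard all of $U=(u-KM,u]$. Apply Lemma 4 on $U$ with $\Delta=\delta KM/20$, taking the possible values of the preceding $M$ messages as hypotheses. Since
$$kM+\epsilon KM-\xi\Delta\le-\xi\delta KM/40,$$
the failure probability is exponentially small in $u$.

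Divide $U$ into $K$ blocks of length $M$. If block $i\in\{2,\ldots,K-3\}$ contains a wrong message, then Lemma 3 gives at least $\delta M$ wrong code bits in blocks $i-1,\ldots,i+3$. When the decoder succeeds, fewer than $5\Delta/(\delta M)=K/4$ of these $K-4$ blocks contain an error. A majority of them are thus entirely correct.

From the end of each of these $K-4$ blocks, decode the messages up to $b_u$ one at a time by the tracking rule, always using the outputs up to time $t$. Take a majority vote on $b_u$. A run that starts from a correct block errs only if some tracking step errs when given the true past. By (6), this has probability at most $\sum_{L>d'}A_22^{-\beta_2L}$. Hence
$$P_e(s,u,d)\le A_32^{-\beta_3\min(d,u)}\qquad\text{for }s\le(1-\alpha)u,\tag{7}$$
with constants $A_3,\beta_3>0$. Enlarging $A_3$ covers the case $\alpha u<KM_1$.

*Long delays.* Let $K'=\max\{4n/\delta',\,4k/(\xi\delta'),\,3M_2\}$. For $d\le K'u$, (7) gives (1) with exponent $\beta_3/K'$. For $d>K'u$, apply Lemma 4 on $(u,u+d]$ with $\Delta=3\delta'd/4$, taking all values of $b_{[1,u]}$ as hypotheses. By (5), an error in $b_u$ produces at least $\delta'd-nu\ge\Delta$ wrong code bits on this interval. Moreover,
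$$ku+\epsilon d-\xi\Delta\le-\xi\delta'd/4.$$
The error probability is again exponentially small in $d$. ∎

**Corollary 1.** *We have $\alpha^*(n,k)=0$ if $k<(n-1)C$, and $R\le\alpha^*(n,k)\le R/C$ otherwise. Periodically time-varying linear codes that are $\alpha$-joinable exist for every $R<C$ and every $\alpha\in(0,1]$.*

*Proof.* The first statement combines Theorems 2, 3 and 4. For the second, choose $B$ with $kB<(nB-1)C$. Group the time steps into frames of length $B$, and apply Theorem 4 with parameters $(nB,kB)$. Sending the code bits of each frame during the next frame makes the code causal, and changes only the constants in (1). ∎

## VII. An Example From a Control System

The cart–stick simulation of [6] uses a binary symmetric channel with crossover probability $0.01$, so $C\approx0.919$. Its first experiment has $n=20$ and $k=10$. By Theorem 2, a receiver that misses $s$ steps of a typical random code must wait about $1.19s$ steps. By Theorem 4, other LTI codes with the same $n$ and $k$ reduce the factor $1.19$ to any prescribed positive number.

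It is observed in [6] that $n$ and $k$ may be divided by their greatest common divisor without loss in the anytime exponent. For a late receiver this reduction matters. It gives $(n,k)=(2,1)$, which lies above the threshold, and no LTI code with these parameters achieves a factor below $1$. Stopping at $(4,2)$ avoids the loss, since $2<3C$.

## VIII. Discussion

We determined exactly when LTI codes can serve a receiver that has heard an arbitrarily small fraction of the history. At and above the threshold $k=(n-1)C$, we determined the optimal fraction only to within a factor $C$, and its exact value remains open.

Below the threshold, a smaller fraction comes with a smaller anytime exponent. Theorem 1 shows that some such loss is unavoidable, but we have not optimized it. Our decoders also use exhaustive search, and it would be useful to know whether the sequential decoders of [6] can perform the acquisition step.

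Finally, the converses concern causal coding of independent messages without feedback. They do not exclude control schemes in which the observer learns about the receiver through the plant.
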